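# The Capture Game of Active Target Defense: A Short Proof and the Exact Range of the Apollonius Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Target-Attacker-Defender game, an Attacker chases a slower Target while avoiding a Defender as fast as itself. For the Attacker's winning region, Garcia, Casbeer and Pachter state that all three players should head for one point $I$ of the Attacker-Target Apollonius circle. They also state that the resulting terminal separation $V$ is the Value, is $C^1$, and solves the Hamilton-Jacobi-Isaacs (HJI) equation. We replace their co-state computation by a short argument with one Lagrange multiplier. Their theorem is false as stated for every speed ratio in $(0,1)$, and we prove it on exactly the states where it is true. The function $V$ is $C^1$ and solves the HJI equation except where the Attacker lies on the segment joining the other two players. It is the Value if and only if $I$ is at least as far from the Attacker as the center of the circle is. On the remaining states, a nonempty open set, the Target and Defender can force a smaller payoff. The Value on that set is not determined here.

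## I. Introduction

Pursuit problems with simple motion often have a natural geometric solution, in which every player flies straight to a common point. Differential game theory [1], [2] tests such a solution against opponents who are free to maneuver.

The Target-Attacker-Defender (TAD) game is a problem of this type. The Attacker tries to capture the Target before the Defender intercepts it. The region where the Target escapes was treated in [3]. For the capture region $\mathcal R_c$, a geometric solution was proposed in [4], [5]. Its optimality is the main result, Theorem 2, of Garcia, Casbeer and Pachter [6]. Theirs is the only proof we know of. It sets up a twelve-dimensional boundary value problem, eliminates the co-states in coordinates, and differentiates an implicitly defined capture point, in nearly forty displays.

Shorter verifications are known for static convex targets, where the capture point solves a convex problem; see Lee and Bakolas [7] and Fu and Liu [8]. Like [7], we differentiate a minimum by Danskin's envelope argument [9]. We also use Petrosyan's strategy of parallel pursuit [10], which is studied as a nonanticipative strategy in [11]. Dorothy et al. [12] showed, in another game, that heading for the best point of an Apollonius circle can fail when that point is not unique.

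This paper makes two contributions. First, Theorem 1 replaces the computation of [6]. One multiplier gives the equation of the capture point, the gradient, the HJI equation and the saddle-point inequalities. A concavity argument decides when the capture point is unique, a question that [6] does not examine. Uniqueness and differentiability both fail on a surface $\Sigma$.

Second, Theorem 2 uses the same multiplier to decide where the proposed function is the Value. It is not the Value on an open set containing $\Sigma$. **Thus Theorem 2 of [6] cannot be proved on all of $\mathcal R_c$. We prove all of its claims outside this open set and disprove it at every state inside.** The proofs use only elementary calculus.

Section II describes the game. Sections III and IV prove the two theorems. Section V gives a counterexample that can be checked by hand, and Section VI concludes.

## II. The TAD Differential Game

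### A. Dynamics and termination

The state $\mathbf x=(T,A,D)\in\mathbb R^6$ lists the planar positions of the Target, the Attacker and the Defender. A *play* is a solution of
$$\dot T=\alpha u_T,\qquad \dot A=u_A,\qquad \dot D=u_D,$$
where the headings are measurable unit vectors. We take $0<\alpha<1$; the case $\alpha=0$ is settled in Remark 1. A play ends at capture, $A=T$, or at interception, $A=D$. The payoff is $J=|D-T|$ at capture, and $J=0$ if there is no capture. The Attacker maximizes $J$ and the $T/D$ team minimizes it.

### B. Game of Kind

The Apollonius disc $K=\{P:|P-T|\le\alpha|P-A|\}$ has center and radius
$$C=\frac{T-\alpha^2A}{1-\alpha^2},\qquad r=\alpha|C-A|.$$
Define
$$f(P)=|P-D|-|P-A|,\qquad V(\mathbf x)=\min_{\partial K}f=\min_{|n|=1}f(C+rn).\tag{1}$$
The function $V$ is Lipschitz on $\mathbb R^6$ and equals $J$ at capture. By the triangle inequality, $f$ is nonincreasing along rays from $A$, so $V$ is also the minimum of $f$ over $K$.

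The capture region, with its terminal states removed, is
$$\mathcal R_c=\{\mathbf x: V(\mathbf x)>0,\ A\ne T\}.$$
That is, $K$ lies strictly on the Attacker's side of the perpendicular bisector of $AD$. This agrees with [6], which requires that $T$ lie on that side and that a Barrier function be positive. That function equals $(1-\alpha^2)^2(\ell^2-r^2)$, where $\ell$ is the distance from $C$ to the bisector.

In particular, $\mathcal R_c$ contains the surface
$$\Sigma=\{\mathbf x: A\text{ lies in the open segment }DT\}.$$

### C. The Game of Degree in $\mathcal R_c$

An *aimpoint* is a minimizer $I$ of $f$ on $\partial K$. In $\mathcal R_c$, no point of $\partial K$ coincides with a player, so we can write
$$s=|I-A|=\frac{|I-T|}{\alpha},\qquad e_X=\frac{I-X}{|I-X|}\quad(X=T,A,D).$$
Then $V=|I-D|-|I-T|/\alpha$, which is the formula of [6]. The state feedback strategies of [6] are the *aiming strategies*: $u_X=e_X$ whenever the state is in $\mathcal R_c$. If there are several aimpoints, each side picks one.

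We use two notions of optimality.

- A pair of feedback strategies is a *saddle point* if it generates a play ending in capture, and neither side can do better by a unilateral deviation that also generates such a play. This is the notion that an HJI verification addresses.
- A side *guarantees* $w$ if it has a nonanticipative strategy that yields $J\ge w$ (Attacker) or $J\le w$ (team) against every control of the opponent. A number guaranteed by both sides is the *Value*.

## III. Optimal Strategies in $\mathcal R_c$

Below, $\times$ is the scalar cross product in the plane.

**Theorem 1.** *Let $0<\alpha<1$.*

*(a) There is one aimpoint at each state of $\mathcal R_c\setminus\Sigma$. At each state of $\Sigma$ there are two, which are mirror images in the line $AT$. Every aimpoint lies on $\partial K$ and satisfies*
$$|I-T|^2\big[(I-D)\times\big((I-T)-\alpha^2(I-A)\big)\big]^2=\alpha^2|I-D|^2\big[(I-A)\times(I-T)\big]^2.\tag{2}$$

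*(b) On $\mathcal R_c\setminus\Sigma$, the function $V$ is $C^1$ and solves the HJI equation*
$$\max_{u_A}\min_{u_T,u_D}\nabla V\cdot\dot{\mathbf x}=0,$$
*with the extrema attained exactly at $u_X=e_X$. It is not differentiable at any point of $\Sigma$.*

*(c) Let a play start at $\mathbf x_0\in\mathcal R_c$ and end in capture. If the Attacker uses its aiming strategy, then $J\ge V(\mathbf x_0)$. If the team uses its aiming strategy, then $J\le V(\mathbf x_0)$.*

Equation (2) is the capture point equation of [6]. There the factor $\alpha^2$ on the right is misprinted as $\alpha$.

*Proof.* Note first that $f\le|A-D|$, with equality exactly on the ray from $A$ pointing away from $D$. The disc $K$ is not contained in a ray, so $V<|A-D|$.

*Step 1: the multiplier.* We have $K=\{g\le0\}$, where $g(P)=|P-T|/\alpha-|P-A|$. Also
$$\nabla g(I)=\frac{(I-T)-\alpha^2(I-A)}{\alpha^2s}=\frac{1-\alpha^2}{\alpha^2s}(I-C)\ne0.$$
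Since $I$ minimizes $f$ on $K$, there is $\mu\ge0$ with $\nabla(f+\mu g)(I)=0$, that is,
$$e_A-e_D=\mu\nabla g(I).\tag{3}$$
If $\mu=0$, then $e_A=e_D$ and $V=|A-D|$. Hence $\mu>0$. By (3), $e_D\times\nabla g(I)=e_A\times\nabla g(I)$. Clearing denominators and squaring gives (2).

*Step 2: counting aimpoints.* Choose coordinates with
$$A=(0,0),\qquad C=(c,0),\qquad D=(d_1,d_2),\qquad c>0,\quad d_2\ge0.\tag{4}$$
On $\partial K$ we have $|P-D|\ge|P|+V$, with equality exactly at the aimpoints. Squaring shows that the aimpoints are the maximizers of $h(P)=P\cdot D+V|P|$ on $\partial K$. On the closed upper half of the circle, in terms of the abscissa $\xi$,
$$h=d_1\xi+d_2\sqrt{r^2-(\xi-c)^2}+V\sqrt{2c\xi+r^2-c^2}.$$
This is strictly concave in $\xi$, so $h$ has exactly one maximizer on that half. There are three cases.

- If $d_2>0$, each point below the axis has smaller $h$ than its mirror image. The aimpoint is therefore unique.
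- If $d_2=0<d_1$, then $h$ increases with $\xi$. The only aimpoint is $(c+r,0)$.
- If $d_2=0>d_1$, the state is in $\Sigma$. Both points of $\partial K$ on the axis have $f=|A-D|>V$, so the aimpoints form a mirror pair.

This proves (a).

*Step 3: the gradient.* The function $F(\mathbf x,n)=f(C+rn)$ is smooth for $\mathbf x\in\mathcal R_c$ and $|n|=1$. Fix a state, an aimpoint $I=C+rn$, and its multiplier $\mu$. Since $g$ vanishes on $\partial K$ at every state, $F$ is also the value at $P=C+rn$ of
$$f+\mu g=|P-D|+\frac{\mu}{\alpha}|P-T|-(1+\mu)|P-A|.$$
This expression is stationary in $P$ at $I$. So $p=\nabla_{\mathbf x}F(\mathbf x,n)$ is found by holding $P=I$ fixed:
$$p=\Big(-\frac{\mu}{\alpha}e_T,\ (1+\mu)e_A,\ -e_D\Big).$$
Therefore, for all headings,
$$p\cdot\dot{\mathbf x}=(1-e_D\cdot u_D)+\mu(1-e_T\cdot u_T)-(1+\mu)(1-e_A\cdot u_A).\tag{5}$$
Each factor $1-e_X\cdot u_X$ is nonnegative and vanishes only for $u_X=e_X$.

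If $n'$ is a minimizer in (1) at a nearby state $\mathbf x'$, then
$$F(\mathbf x',n')-F(\mathbf x,n')\le V(\mathbf x')-V(\mathbf x)\le F(\mathbf x',n)-F(\mathbf x,n).\tag{6}$$
Off $\Sigma$, uniqueness and compactness give $n'\to n$ as $\mathbf x'\to\mathbf x$. By (6), $\nabla V=p$ there, and this gradient is continuous. The HJI equation now follows from (5).

At any point where $V$ is differentiable, the right inequality in (6) forces $\nabla V=p$ for every aimpoint. On $\Sigma$ the two aimpoints have different $e_D$, so $V$ is not differentiable there. This proves (b).

Along a play, $V$ is Lipschitz in time. The same inequality gives $\dot V=p\cdot\dot{\mathbf x}$, for every aimpoint, at almost every time spent in $\mathcal R_c$. If the Attacker aims, (5) shows that $V$ never decreases, and the play stays in $\mathcal R_c$ until capture. If the team aims, (5) shows that $\max(V,0)$ never increases. Since $V=J$ at capture, (c) follows. $\square$

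**Remark 1.** For $\alpha=0$ we have $K=\{T\}$ and $I=T$, and $|I-T|/\alpha$ must be read as $|I-A|$. Then $V=|T-D|-|T-A|$ is smooth on $\mathcal R_c$, and (5) holds with $\mu=0$. The Attacker guarantees $V$ by flying straight to $T$. The Defender does so by flying straight to $T$ and circling there. In this case the theorem of [6] holds without exception.

## IV. The Value of the Game of Degree

Theorem 1(c) does not say that the aiming strategies generate a play ending in capture. The next result settles whether $V$ can actually be enforced.

**Theorem 2.** *Let $0<\alpha<1$, let $\mathbf x_0=(T,A,D)\in\mathcal R_c$ have aimpoint $I$, and put $V_0=V(\mathbf x_0)$.*

*(a) If $|I-A|\ge|C-A|$, then $V_0$ is the Value. The straight flight of all three players toward $I$ is a play of the aiming strategies with payoff $V_0$, and these strategies form a saddle point.*

*(b) If $|I-A|<|C-A|$, then the team guarantees a payoff strictly smaller than $V_0$. These states form an open set containing $\Sigma$.*

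*Proof.* *Step 1: from any nonterminal state, the team guarantees every $w>0$ with $w\ge V$.* Both $T$ and $D$ fly toward an aimpoint $I$ of that state. The Defender circles near $I$ if it arrives early. At a time $t<s$, the Target is at distance at least $s-\alpha(s-t)>t$ from the Attacker's starting point, so it cannot be captured. At time $s$, the Target is at $I$ and the Defender is within $w$ of it. They then close head-on, and afterwards circle within $w/2$ of their meeting point. Hence $J\le w$.

*Step 2: the two cases.* At $\mathbf x_0$, put $Q=A+se_D$. By (3),
$$Q=I+\nu(C-I),\qquad \nu=\mu(1-\alpha^2)/\alpha^2>0.\tag{7}$$
So $IQ$ is a chord of the circle of radius $s$ about $A$, and $C$ lies on the ray from $I$ through $Q$. In case (a), $C$ lies on the chord and $\nu\ge1$. In case (b), $C$ lies beyond $Q$ and $\nu<1$.

*Step 3: case (a).* Since $C$ lies on the segment $IQ$, no point of $K$ is farther from $Q$ than $I$ is. Write $e$ for the initial vector $e_D$. Using $2s|P-A|\le|P-A|^2+s^2$, we get for all $P\in K$
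$$|P-A|-e\cdot(P-A)\le\frac{|P-Q|^2}{2s}\le\frac{|I-Q|^2}{2s}=:m,\tag{8}$$
with equality throughout at $P=I$. That equality gives $e\cdot(A-D)-m=e\cdot(I-D)-s=V_0$.

Let the Attacker use parallel pursuit, defined as follows; $A$, $T$ and $K$ keep their initial values. At time $t$, let $P_t$ be the point where the ray from $T$ in direction $u_T(t)$ meets $\partial K$. Put $s_t=|P_t-A|$ and take $u_A(t)=(P_t-A)/s_t$.

Since $\alpha u_T(t)=(P_t-T)/s_t$, and by (8),
$$\frac{d}{dt}\big(T(t)-A(t)\big)=-\frac{T-A}{s_t},\qquad \frac{d}{dt}\,e\cdot\big(A(t)-D(t)\big)\ge e\cdot u_A(t)-1\ge-\frac{m}{s_t}.$$
Capture occurs when $\int dt/s_t$ reaches $1$. This takes finite time because $s_t$ is bounded. Up to and including that time,
$$|A(t)-D(t)|\ge e\cdot(A-D)-m=V_0>0.$$
So the Attacker is not intercepted and guarantees $V_0$. By Step 1, $V_0$ is the Value.

During the straight flight, $A$, $T$ and $K$ contract homothetically toward $I$, while $e_D=e$ and $f(I)=V_0$ stay constant. The homothety preserves the fact that $I$ maximizes the left side of (8) over $K$. Hence, at each state of the flight and for each $P$ in its disc,
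$$f(P)\ge e\cdot(P-D)-|P-A|\ge e\cdot(I-D)-|I-A|=f(I).$$
Thus $I$ remains an aimpoint, and the flight is a play of the aiming strategies with payoff $V_0$. By Theorem 1(c), they form a saddle point.

*Step 4: case (b).* Use the coordinates (4). By Step 2 of Theorem 1, we may take $I$ at height $\eta\ge0$. The point $Q$ lies strictly between $I$ and $C$, and $|Q|=|I|$. This is impossible on the positive half-axis, so $\eta>0$. By (7), the vector $se_D=Q$ has height $(1-\nu)\eta>0$.

Let $T_t,A_t,D_t$ be the positions in the straight flight toward $I$. The line $A_tT_t$ is horizontal, at height $t\eta/s$. The point $D_s=I-V_0e_D$ has height less than $\eta$. So for some $\tau<s$, the line $A_\tau T_\tau$ strictly separates $D_\tau$ from $I$.

Let the team fly straight until time $\tau$. By Step 1 there is no capture by then, and an interception gives $J=0$. Otherwise the state at time $\tau$ is $\mathbf x'=(T_\tau,A',D_\tau)$ for some $A'$ with $|A'|\le\tau$. We have $|I-A'|\ge s-\tau$, with equality only for $A'=A_\tau$. So $I$ lies in the Apollonius disc of $\mathbf x'$, and
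$$V(\mathbf x')\le|I-D_\tau|-|I-A'|\le V_0.$$
If $A'\ne A_\tau$, the second inequality is strict. If $A'=A_\tau$, the first is strict. Indeed, the mirror image of $I$ in the line $A_\tau T_\tau$ then lies in the same disc, is equally far from $A_\tau$, and is closer to $D_\tau$.

By compactness, there is $w\in(0,V_0)$ with $V(\mathbf x')\le w$ for every such $A'$. The team observes $\mathbf x'$ and applies Step 1, which guarantees $w$.

On $\Sigma$ we have $d_2=0<\eta$, so $e_D$ points upward and (7) gives $\nu<1$. Finally, $|I-A|$ is a single-valued function on $\mathcal R_c$ by Theorem 1(a). It is continuous because a limit of aimpoints is an aimpoint. So the condition in (b) is open. $\square$

**Corollary 1.** *Let $0<\alpha<1$ and $\mathbf x_0\in\mathcal R_c$. If the Defender is at distance at least $r$ from the line $AT$, then case (a) of Theorem 2 holds.*

*Proof.* In case (b), $e_D$ points upward, so $0\le d_2<\eta\le r$. $\square$

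**Remark 2.** Parallel pursuit reads the Target's current heading, but past positions suffice up to an arbitrarily small loss. We use a delay, as suggested in [11]. The Attacker flies a closed loop of duration $\delta$ and then applies parallel pursuit to the Target's track delayed by $\delta$. It closes the remaining gap, at most $\alpha\delta$, by pure pursuit. The first and last phases take at most $\delta/(1-\alpha)$ in total, and during them $e\cdot(A(t)-D(t))$ falls at rate at most $2$. The Attacker therefore guarantees $V_0-2\delta/(1-\alpha)$.

**Remark 3.** Theorem 2(b) is consistent with Theorem 1(c). Against the team's straight flight, an aiming Attacker would keep $V\ge V_0$, whereas every state reachable at time $\tau$ has $V<V_0$. So the Attacker's closed-loop equation, which is discontinuous across $\Sigma$, has no solution on $[0,\tau]$. Choosing another root of (2) cannot repair the formula of [6] either, because every point of $\partial K$ has $f\ge V_0$.

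## V. Examples

*Example 1 (a counterexample to Theorem 2 of [6]).* Take $\alpha=\tfrac12$, $A=(0,0)$, $T=(3,0)$ and $D=(-4,0)$. Then $C=(4,0)$ and $r=2$. On $\partial K$,
$$f(P)=\sqrt{2|P|^2+28}-|P|\ge\sqrt{14},$$
with equality exactly when $|P|=\sqrt{14}$. So $V=\sqrt{14}\approx3.742$, and the aimpoints are $I_\pm=\big(\tfrac{13}{4},\pm\tfrac{\sqrt{55}}{4}\big)$.

Move $D$ to $(-4,\varepsilon)$ and evaluate $f$ at the nearer of $I_\pm$. This gives $V\le\sqrt{14}-0.24|\varepsilon|$ for small $\varepsilon$ of either sign, so $V$ is not differentiable.

Now let all three players fly from the original state toward $I_+$. At half the capture time,
$$A=\big(\tfrac{13}{8},\tfrac{\sqrt{55}}{8}\big),\qquad T=\big(\tfrac{25}{8},\tfrac{\sqrt{55}}{8}\big),\qquad D=\big(-\tfrac{35}{16},\tfrac{\sqrt{55}}{16}\big).$$
The point $P=\big(\tfrac{13}{4},0\big)$ lies on the new Apollonius circle, and
$$f(P)=\tfrac{\sqrt{1906}}{8}-\tfrac{\sqrt{14}}{2}\approx3.586.$$
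By turning toward $P$, the team does strictly better than $\sqrt{14}$.

*Example 2.* Example 2 of [6] has $\alpha=\tfrac12$, $T=(6.4,3)$, $A=(8,0.5)$ and $D=(1.5,-1)$. Here $r\approx1.98$, and the Defender is at distance about $6.28$ from the line $AT$. By Corollary 1, the straight flight is optimal. This agrees with the fixed capture point reported there.

## VI. Conclusions

The verification of the Apollonius solution reduces to the multiplier rule (3) and the identity (5). For $0<\alpha<1$, all claims of Theorem 2 of [6], with the misprint in (2) corrected, hold at the states of $\mathcal R_c$ with $|I-A|\ge|C-A|$. At every other state the team can force a payoff below the proposed Value. Finding the Value on that open set remains to be done.
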